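# From Pure Parents to Hall's Condition: Identifying Almost All Hierarchies of Reasoning Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2026) describe reasoning traces by a hierarchy of discrete selection modules. Their identification theorem requires a pure parent for every module, two faithfulness assumptions, and an exact match between module states and observable signatures. We replace these requirements by a **weighted Hall condition** on the graph and the alphabet sizes. Under this condition, almost every choice of module tables is identifiable from a single trace distribution with a generic selection kernel. The depth, graph, cardinalities and tables are all recovered. Depth, width and fan-in are unrestricted, and alphabets of size polynomial in the number of nodes suffice. In the same regime, the earlier signature assumption fails for almost all tables once two modules share a parent. The exponent in our Hall condition cannot be lowered.

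## 1. Introduction

An intermediate result in a derivation often serves several later steps. In a hierarchical model of reasoning, this means that modules share inputs. We ask whether such modules can be recovered from the traces they produce.

Kong et al. (2026, Theorem 3.1) identify a selection hierarchy under eight conditions, imposed on both the true model and its competitor. One gives each module a *pure parent*: an input that feeds no other module and has more states than the module itself. Another says that two inputs produce the same state exactly when they predict the distant part of the trace identically. Sharing works against both. It removes pure parents, and changing a shared input disturbs neighboring modules, which changes the prediction.

We show that this disturbance is small for typical tables. Once the inputs of one module are fixed, it suffices that the other inputs retain enough freedom to randomize the other modules. Modules can then be extracted one at a time, subtracting the effect of those already found. Our contributions are:

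1. **Identification without pure parents.** A weighted Hall condition identifies almost all hierarchies, with no faithfulness, signature, no-twins or maximality assumption (Theorem 3.1). Uniqueness also holds against competitors with exceptional tables and no greater description length.
2. **From forests to shared inputs.** In our range of alphabet sizes, the earlier conditions can hold for more than a small fraction of tables only on forests (Proposition 4.1). Ours cover overlapping windows of any depth, and every graph with non-nested parent sets of size at least two, given suitable alphabets.
3. **Sharpness.** Nested parent sets can defeat every procedure, and the exponent in the Hall condition is optimal (Proposition 4.2).

Appendices A and B discuss earlier work. Appendices C and D contain the formal theorem and all proofs.

## 2. Selection Hierarchies with Shared Inputs

### 2.1 The Model

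We use the model and arrow convention of Kong et al. (2026).

**Architecture.** Nodes lie in levels $V_1,\dots,V_{L+1}$. The nodes of $V_{L+1}$ are *tokens*, the others are *modules*, and $V_1$ is the top. A module $v\in V_l$ has parents $\mathrm{Pa}(v)\subseteq V_{l+1}$. Every node $i$ below the top has a nonempty set of children $\mathrm{Ch}(i)$. Node $v$ has an alphabet $X_v$ of size $q_v$. For a set of nodes $J$, put
$$X_J=\prod_{v\in J}X_v,\qquad q_J=|X_J|,\qquad \mathrm{Pa}(J)=\bigcup_{v\in J}\mathrm{Pa}(v).$$
An *architecture* $G$ is such a graph with its alphabets.

**Tables.** Module $v$ computes its state by a table $f_v:X_{\mathrm{Pa}(v)}\to X_v$. Composing the tables gives a map $F$ from traces to top states $y\in X_{V_1}$.

**Observed laws.** Before selection, tokens are independent with unknown positive laws $\mu_i$. The problem descriptor takes value $p$ with probability $K_p(y)$ given the top state. Hence
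$$P(d\mid p)\ \propto\ K_p(F(d))\prod_i\mu_i(d_i).\tag{1}$$
A law pooled over descriptors has the same form. The *accepted set* $O$ consists of the top states with $K_p(y)>0$ for some training descriptor.

### 2.2 Latent Structure Identification

A *relabeling* is a level-preserving graph isomorphism that fixes the tokens, together with bijections of module states that carry tables to tables. The goal is to recover the hierarchy from (1) up to relabeling.

Some tables must be excluded. Suppose $u$ and $v$ share a parent $i$, and the next level reads only their modular sum. Adding a function of $x_i$ to $f_u$ and subtracting it from $f_v$ leaves (1) unchanged. We therefore bound the *fraction* of table collections on which identification fails.

## 3. Theory: From Identification to Composition

### 3.1 Identification: How much sharing can a hierarchy tolerate?

**Theorem 3.1 (Informal: Identification under a Hall condition).** *Suppose every node has at least $\rho$ states and every module has at least two parents. Suppose that, for every module $v$ and every nonempty set $J$ of other modules at its level,*
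$$q_{\mathrm{Pa}(v)}\ge\rho\,q_v,\qquad q_{\mathrm{Pa}(J)\setminus\mathrm{Pa}(v)}\ge\rho^{|J|}\,q_J.\tag{2}$$
*Let $\rho$ exceed a fixed polynomial in the number of nodes and the logarithm of the largest alphabet size. Then, for almost all tables, one law (1) with a generic kernel determines the hierarchy up to relabeling.*

The formal version is Theorem C.3. It also covers several descriptors whose kernels reject most top states.

> **Intuition for the assumptions**
> - **Compression.** Each module has many more input configurations than states.
> - **Remaining freedom.** After one module's inputs are fixed, any group of other modules still has more input configurations than joint states. Pure parents with $\rho$ times as many states as their modules are a special case.
> - **Informative descriptors.** The selection kernel distinguishes the accepted top states.

**Interpretation.** Fixing the inputs of a module biases the top state. Under (2), the bias transmitted by that module depends essentially on its state alone, and different states give nearly orthogonal biases. A weak module may be hidden by stronger neighbors, but it becomes visible after they are regressed out.

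### 3.2 Composition: What follows for unseen descriptors?

**Corollary 3.2 (Unseen combinations).** *Let the descriptor be the vector of top-level states. Suppose that, for each value of each coordinate, training contains at least an $\alpha$ fraction of the descriptors having that value. Under the hypotheses of Theorem C.3, for all but a $\delta$ fraction of tables, the training laws determine the set of valid traces for every descriptor in the Cartesian product. If $\mu$ is known, they also determine its trace law.*

**Interpretation.** The tables are recovered in full, so they can be evaluated on traces that no training descriptor accepts.

## 4. Scope and Sharpness

### 4.1 Architectures Without Pure Parents Are Covered

**Overlapping windows.** Give all nodes $m$ states. Let each level read windows of width $k\ge4$ and stride two along the level below. No interior module has a pure parent. However, each $u\in J$ contributes its two outermost parents on the side away from $v$. These pairs are disjoint and lie outside $\mathrm{Pa}(v)$. Thus (2) holds with $\rho=m$ at every depth.

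**Non-nested graphs.** Suppose no parent set contains another and each node has at most $\Delta$ children. Then $|\mathrm{Pa}(J)\setminus\mathrm{Pa}(v)|\ge|J|/\Delta$. Hence (2) holds if level $l$ has alphabets of size $m_l$, where $m_1\ge\rho$ and $m_{l+1}\ge(\rho m_l)^\Delta$. This includes the graph in Figure 2 of Kong et al. (2026), whose module $S_{2,3}$ has no pure parent.

### 4.2 Exact Signatures Rarely Survive Sharing

**Proposition 4.1.** *Assume the hypotheses of Theorem C.3 with Condition C.2(b). If some node has two children, at most a $\delta+3N/\rho$ fraction of tables satisfy the observable-signature condition of Kong et al. (2026).*

### 4.3 The Hall Exponent Is Optimal

Say that a procedure *succeeds* on a table collection if it recovers the hierarchy for all token laws and all kernels that accept every top state and satisfy a given alternative of Condition C.2.

**Proposition 4.2.**

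*(a) Let $L=1$, and assume Condition C.1 except for the second inequality in (2). If $\mathrm{Pa}(u)\subseteq\mathrm{Pa}(v)$ for some $u\ne v$, no procedure succeeds on more than a $1/2+O(1/\rho)$ fraction of tables.*

*(b) For any $0\le\theta<1$, Theorem C.3(1) becomes false if $q_v$ and $q_J$ on the right of (2) are replaced by $q_v^\theta$ and $q_J^\theta$.*

## 5. Conclusion

For typical tables, a counting condition on the architecture does the work of pure parents, faithfulness and exact signatures.

**Limitations and future work.** Our theorem does not formally contain the earlier one. It is silent about small alphabets, single-parent modules and any prescribed exceptional tables. It concerns population laws, and we have not optimized its absolute exponent $C$. Although the exponent in (2) is optimal, we do not claim that (2) is necessary for each individual architecture.

## A. Related Work

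**Selection models.** Zheng et al. (2024) identify selection structure in sequences. Kong et al. (2025) treat continuous selection hierarchies under smoothness, variability and sparsity assumptions.

**Latent common causes.** Kong et al. (2024) identify discrete hierarchies whose latent variables are causes of the observations. Lee and Gu (2025) and Lin and Xu (2026) dispense with pure children in related models. Using graph expansion for identification goes back at least to Anandkumar et al. (2013), for linear networks.

**Random hierarchies.** Recovering hidden states layer by layer from local correlations is an established idea (Malach and Shalev-Shwartz, 2019; Cagnetta et al., 2024). Ren et al. (2026) and Korchinski et al. (2026) give learning guarantees on a fixed tree, and Parley et al. (2026) allow the parse tree to vary.

**Positioning.** Our latent variables are deterministic colliders on an unknown graph with shared inputs. We borrow the clustering idea from the work on trees. The new steps are to control interference between overlapping modules and to find the graph by regression and extraction.

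## B. Detailed Comparison with the Closest Work

**Comparison with Kong et al. (2026).** The model and the bottom-up plan are theirs. They locate parent sets through a rank drop at a pure parent, then recover states by exact equality of conditional laws. We recover both from approximate inner products, whose separation we prove. Their theorem assumes that the competitor's tables satisfy the identification conditions. Theorem C.3(3) allows arbitrary surjective tables, subject to a size bound.

**Comparison with Korchinski et al. (2026).** On a tree, inputs with the same state have exactly the same context vector, so clustering has only sampling error to overcome. With shared inputs, the vectors differ even in the population. Their result includes a sample bound, which ours does not.

## C. Identification Theory

### C.1 Formal Theorem 3.1

**Condition C.1 (Architecture with margin $\rho$).** Every node has at least $\rho$ states, every module has at least two parents, and (2) holds.

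**Condition C.2 (Descriptors with coverage $\alpha$).** The set $O$ contains at least an $\alpha$ fraction of each slice $\{y:y_v=s\}$, for $v\in V_1$ and $s\in X_v$. In addition, one of the following holds.

- **(a) Several descriptors.** The vectors $(K_p(y))_p$, indexed by training descriptors, are pairwise non-proportional as $y$ ranges over $O$.
- **(b) One law.** There is one kernel $K$, it is positive, and the numbers $\log K(y)$ are linearly independent over $\mathbb Q$.

**Reading the conditions.** Condition C.1 does not involve the tables, and it forces parent sets to be non-nested. Alternative (a) holds for two descriptors with an injective likelihood ratio. Alternative (b) holds for Lebesgue-almost every kernel, with $\alpha=1$.

Define the description length of the tables, net of state labels, by
$$\ell(G)=\sum_{\text{modules }v}\big(q_{\mathrm{Pa}(v)}\log q_v-\log q_v!\big).$$

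**Theorem C.3.** *There are an absolute constant $C$ and, for each alternative in Condition C.2, a procedure whose only input is the observed laws, with the following property. Let $0<\delta\le1/2$. Let $G$ have at most $N$ nodes, at most $q$ states per node, and margin*
$$\rho\ge\big(N\alpha^{-1}\log(q/\delta)\big)^C.$$
*Fix $O$ with coverage $\alpha$. For all but a $\delta$ fraction of table collections on $G$, the following hold for all positive token laws and all kernels satisfying Condition C.2 with accepted set $O$.*

1. *The procedure returns the depth, graph, cardinalities and complete tables, up to relabeling.*
2. *If $O=X_{V_1}$, the token laws are also determined, as is each $K_p$ up to scale.*
3. *Let $O=X_{V_1}$. Consider a competitor whose architecture $G'$ obeys the same bounds $N,q,\rho$ and has $\ell(G')\le\ell(G)$. Let its tables be arbitrary surjections, and let its kernels accept all top states and satisfy the same alternative. If it induces the same laws, it is a relabeling of the true hierarchy.*

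**Proof roadmap.** Lemmas C.4–C.6 analyze one random level. Lemma C.7 propagates their estimates through the hierarchy. Lemma C.8 reconstructs a level from the partition of traces by top state, and Lemma C.9 obtains that partition from the laws.

### C.2 Proof of Theorem C.3

**Conventions.** Draw all table entries independently and uniformly. Put
$$\Lambda=N\alpha^{-1}\log(q/\delta),\qquad\eta=\rho^{-1/2}.$$
Write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le\Lambda^cY$ except with probability $q^{cN}e^{-\Lambda^2}$. Here $c$ is absolute and does not depend on $C$. Factors of $N$ and $1/\alpha$ are absorbed by this notation.

Since $q\ge\rho\ge\Lambda^C$, we have $\Lambda\ge C$. For large $C$, every factor $\Lambda^c\eta$ below is therefore small, and any $q^{O(N)}$ estimates hold together with probability at least $1-\delta$. By conditioning, an estimate for a *fixed* function also applies to a function independent of the tables concerned.

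We use three standard inequalities.

- For independent centered Hilbert-valued $Z_n$ and $k\ge2$, with $\|Z\|_{(k)}=(\mathbb E\|Z\|^k)^{1/k}$,
$$\Big\|\sum_nZ_n\Big\|_{(k)}^2\le4k\sum_n\|Z_n\|_{(k)}^2.\tag{3}$$
This follows from symmetrization, the Kahane–Khintchine inequality and Minkowski's inequality. We take $k=\Lambda^2$ and apply Markov's inequality.
- A real martingale starting at zero, with increments bounded by $R$ and total conditional variance at most $s^2$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2s^2+2Rt/3))$ (Bernstein; Freedman, 1975).
- The same bound, with prefactor $d_1+d_2$, holds for the operator norm of a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$. Here $s^2$ bounds $\|\sum\mathbb EZ_nZ_n^\top\|$ and $\|\sum\mathbb EZ_n^\top Z_n\|$ (Tropp, 2012).

**Notation for one level.** Norms of functions are $L^2$ norms for the uniform measure. For $a\in X_A$, let $\chi_a=q_A\mathbf 1[x_A=a]$. A function is *$v$-centered* if averaging over coordinate $v$ gives zero.

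Fix a level $l\le L$. Let $x$ be uniform on $X_{V_{l+1}}$, and let $Y=f(x)$ be the states of $V_l$. For a function $\psi(x)$, define functions on $X_{V_l}$ by
$$f_*\psi=\mathbb E_x[\psi(x)\chi_{f(x)}]=\sum_{J\subseteq V_l}T_J\psi,\qquad T_J\psi=\mathbb E_x\Big[\psi(x)\prod_{v\in J}(\chi_{f_v(x)}-1)\Big].$$
This is the Hoeffding decomposition. The term $T_J\psi$ depends only on $y_J$ and is $v$-centered for each $v\in J$, so the terms are orthogonal.

Put $\beta_J=q_J/q_{\mathrm{Pa}(J)}$. By (2),
$$\beta_v\le\eta^2,\qquad\beta_J\le\beta_v\,\eta^{2(|J|-1)}\quad(v\in J).\tag{4}$$

**Lemma C.4 (Equidistribution).** *The law of $Y$ has density $1+O_\prec(\eta)$ everywhere, relative to the uniform measure. So does the law of $Y_{-v}$ given $x_{\mathrm{Pa}(v)}=a$, for every $v$ and $a$.*

*Proof.* We control all partial counts together, in the manner of Kim and Vu (2000). Fix $v$, $a$ and a target $y$. Number the other modules $1,\dots,n$, and let $z$ be uniform on the inputs outside $\mathrm{Pa}(v)$. For $J\subseteq\{j+1,\dots,n\}$ and an assignment $b$ to $\mathrm{Pa}(J)\setminus\mathrm{Pa}(v)$, set
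$$D_j(J,b)=q_J\,q_{\{1,\dots,j\}}\,P_z\big(z\text{ extends }b,\ f_u(a,z)=y_u\text{ for all }u\le j\big).$$
The required density is $D_n(\emptyset)$. We have $D_0(\emptyset)=1$, and $D_0(J,b)\le\rho^{-|J|}$ by (2).

Let $\epsilon=2\Lambda\eta$. Suppose $D_{j-1}(J,b)\le M_J:=(1+\epsilon)^{j-1}\rho^{-|J|}$ for all $J,b$. Summing over the extensions $b'$ of $b$ to $\mathrm{Pa}(J\cup\{j\})\setminus\mathrm{Pa}(v)$ gives
$$D_j(J,b)=\sum_{b'}\mathbf 1[f_j(a,b')=y_j]\,D_{j-1}(J\cup\{j\},b').$$
Distinct $b'$ read distinct entries of $f_j$. Given the earlier tables, the summands are independent, lie in $[0,M_J/\rho]$, and have total mean $D_{j-1}(J,b)$. Bernstein's inequality gives $|D_j(J,b)-D_{j-1}(J,b)|\le\epsilon M_J$ except with probability $2e^{-\Lambda^2}$.

A union bound closes the induction and yields $|D_n(\emptyset)-1|\le(1+\epsilon)^n-1\prec\eta$. For the unconditional law, use all modules, fix no inputs, and start from (4). ∎

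**Lemma C.5 (Interactions are small).** *For fixed $\psi$,*
$$\|T_v\psi\|\prec\sqrt{\beta_v}\,\big\|\mathbb E_x[\psi\mid x_{\mathrm{Pa}(v)}]\big\|,\qquad\Big\|\sum_{J\ni v,\,|J|\ge2}T_J\psi\Big\|\prec\eta\sqrt{\beta_v}\,\|\psi\|.\tag{5}$$
*If $\psi$ depends only on tables other than $f_v$, then*
$$\Big\|\sum_{J\ni v}T_J\psi\Big\|\prec\sqrt{\beta_v}\,\|\psi\|.\tag{6}$$

*Proof.* With $\psi^J=\mathbb E_x[\psi\mid x_{\mathrm{Pa}(J)}]$,
$$T_J\psi=q_{\mathrm{Pa}(J)}^{-1}\sum_{a\in X_{\mathrm{Pa}(J)}}\psi^J(a)\prod_{u\in J}(\chi_{f_u(a)}-1).$$
Choose $u\in J$ and group the terms by $a_{\mathrm{Pa}(u)}$. Given the other tables, the groups are independent and centered. Apply (3) conditionally, and remove the conditioning by Minkowski's inequality in $L^{k/2}$. Repeat within each group for the next module of $J$.

After $|J|$ rounds, every group is a single term. Each product has norm at most $\sqrt{q_J}$, so
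$$\|T_J\psi\|_{(k)}\le(2\Lambda)^{|J|}\sqrt{\beta_J}\,\|\psi^J\|.$$
Now (5) follows from (4) and $(1+2\Lambda\eta)^N-1\le4N\Lambda\eta$.

For (6), write
$$\sum_{J\ni v}T_J\psi=q_{\mathrm{Pa}(v)}^{-1}\sum_a(\chi_{f_v(a)}-1)\otimes g_a,\qquad g_a=\mathbb E_x[\psi\,\chi_{Y_{-v}}\mid x_{\mathrm{Pa}(v)}=a].$$
Condition on the tables other than $f_v$. This fixes each $g_a$ and the conditional densities of $Y_{-v}$, which are at most $2$ by Lemma C.4. Cauchy–Schwarz gives $\|g_a\|^2\le2\,\mathbb E_x[\psi^2\mid x_{\mathrm{Pa}(v)}=a]$. Apply (3). ∎

**Signal strengths.** Set $\lambda_v=|O|/q_{V_1}\ge\alpha$ for $v\in V_1$. Going down the hierarchy, define
$$t_v=\lambda_v\beta_v,\qquad\lambda_i=\sum_{v\in\mathrm{Ch}(i)}t_v.$$
Call $g=\sum_{v\in V_l}g_v(y_v)$ *additive* if each $g_v$ has mean zero. On additive functions define Hilbert seminorms
$$|g|_1=\|g\mathbf 1_O\|,\qquad|g|_l^2=\sum_v\lambda_v\|g_v\|^2\quad(l\ge2).$$
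For every $l$, and $S$ uniform on $X_v$,
$$|g_v|_l^2\le\lambda_v\|g_v\|^2/\alpha,\qquad\mathbb E\,|\chi_S-1|_l^2=\lambda_v(q_v-1).\tag{7}$$

The next lemma is a version of the norm preservation of feature hashing (Weinberger et al., 2009).

**Lemma C.6 (One level is nearly isometric).** *Let $\varphi_v$ be fixed functions on $X_{\mathrm{Pa}(v)}$, for $v\in V_l$, with $\max\varphi_v^2\le N\eta^2q_{\mathrm{Pa}(v)}\|\varphi_v\|^2$. Then*
$$\Big|\sum_vT_v\varphi_v\Big|_l^2=(1+O_\prec(\eta))\sum_vt_v\|\varphi_v\|^2.$$

*Proof.* The sum consists of the independent centered vectors
$$Z_n=q_{\mathrm{Pa}(v)}^{-1}\varphi_v(a)(\chi_{f_v(a)}-1),\qquad n=(v,a).$$
Let $z_n^2=\mathbb E|Z_n|_l^2$ and $s^2=\sum z_n^2$. By (7), $s^2=\sum_v(1-1/q_v)t_v\|\varphi_v\|^2$ and $|Z_n|_l^2\le z_n^2/\alpha$. The hypothesis gives $z_n^2\le N\eta^2s^2$.

For mean-zero $h$ on $X_v$, we have $\mathbb E\langle\chi_S-1,h\rangle^2=\|h\|^2$. Together with (7), this gives, for every additive $w$,
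$$\mathbb E\langle Z_n,w\rangle_l^2\le\frac{z_n^2|w|_l^2}{\alpha(q_v-1)}\le\frac{2\eta^2}{\alpha}\,z_n^2|w|_l^2.$$

Let $W_n$ be the partial sums in any fixed order. By (3), all of them satisfy $|W_n|_l\prec s$. Consider the martingale with final value
$$\Big|\sum_nZ_n\Big|_l^2-s^2=\sum_n\big(|Z_n|_l^2-z_n^2+2\langle Z_n,W_{n-1}\rangle_l\big),$$
and stop it when the bound on $W_n$ first fails. The stopped martingale has increments at most $\Lambda^c\eta s^2$ and total conditional variance at most $\Lambda^c\eta^2s^4$. By Freedman's inequality it is $O_\prec(\eta s^2)$. ∎

**Encoding the top state.** For a configuration $x$ of level $l$ with top state $y$, let
$$H_l(x)=\mathbf 1_O(y)\,\chi_y\in L^2(X_{V_1}),\qquad H_l[\psi]=\mathbb E_x[\psi(x)H_l(x)].$$
Then $H_1[\psi]=\psi\mathbf 1_O$ and $H_{l+1}[\psi]=H_l[f_*\psi]$. The function $H_l$ is independent of the tables $f$ of level $l$.

**Lemma C.7 (Propagation).** *At every level $l\le L+1$:*

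*(A) for fixed additive $\psi$, $\ \|H_l[\psi]\|=(1+O_\prec(\eta))\,|\psi|_l$;*

*(B) for fixed $v$-centered $\psi$, $\ \|H_l[\psi]\|\prec\sqrt{\lambda_v}\,\|\psi\|$.*

*Proof.* We track the factors to keep their exponents independent of depth. Let $B=\Lambda^c$ bound the hidden factors in Lemmas C.5 and C.6, and put $B_1=3NB/\alpha$. We prove (B) with factor $B_1$, and (A) with relative error $\epsilon_l=3(l-1)N^2BB_1\eta\le1$. Both hold at $l=1$.

Assume them at level $l$. Let $\mathcal J$ be a family of subsets of $V_l$, each meeting a set $M$. Assign each $J\in\mathcal J$ to one element of $J\cap M$. The terms assigned to $v$ sum to a $v$-centered function. So (B) and orthogonality give, for any $\psi$ independent of $H_l$,
$$\Big\|H_l\Big[\sum_{J\in\mathcal J}T_J\psi\Big]\Big\|\le B_1\sum_{v\in M}\sqrt{\lambda_v}\,\Big\|\sum_{J\in\mathcal J,\,J\ni v}T_J\psi\Big\|.\tag{8}$$

Let $\psi$ be fixed and $i$-centered, with $i\in V_{l+1}$. Then $T_J\psi=0$ unless $J$ meets $\mathrm{Ch}(i)$. By (8) and (5),
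$$\Big\|H_{l+1}[\psi]-\sum_{v\in\mathrm{Ch}(i)}H_l[T_v\psi]\Big\|\le NBB_1\eta\sqrt{\lambda_i}\,\|\psi\|.\tag{9}$$
By (A), (7) and (5), each $\|H_l[T_v\psi]\|$ is at most $2B\sqrt{t_v/\alpha}\,\|\psi\|$. Since $B_1\eta\le1$, this proves (B) at level $l+1$ with the same factor $B_1$.

Now let $\psi=\sum_i\psi_i$ be additive, and put $\varphi_v=\sum_{i\in\mathrm{Pa}(v)}\psi_i$. Summing (9) over $i$ gives
$$\Big\|H_{l+1}[\psi]-H_l\Big[\sum_vT_v\varphi_v\Big]\Big\|\le N^2BB_1\eta\,|\psi|_{l+1}.$$
Every module has at least two parents, so $q_i\le\eta^2q_{\mathrm{Pa}(v)}$ for $i\in\mathrm{Pa}(v)$. Therefore
$$\max\varphi_v^2\le\Big(\sum_{i\in\mathrm{Pa}(v)}q_i\Big)\|\varphi_v\|^2\le N\eta^2q_{\mathrm{Pa}(v)}\|\varphi_v\|^2.$$
Also $\sum_vt_v\|\varphi_v\|^2=|\psi|_{l+1}^2$. Lemma C.6 and (A) at level $l$ give relative error at most $\epsilon_l+2B\eta+N^2BB_1\eta\le\epsilon_{l+1}$.

Each step invokes $O(N^2)$ earlier estimates, so the whole recursion invokes $q^{O(N)}$. ∎

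Define the *signature* of a state $s$ of $v\in V_l$ by $h_v(s)=H_l[\chi_s-1]$. Then
$$\lambda_vq_v\prec\|h_v(s)\|^2\prec\lambda_vq_v,\qquad\langle h_v(s),h_v(s')\rangle\prec\eta\lambda_vq_v\quad(s\ne s').\tag{10}$$
For $l\ge2$, this follows from (A) by polarization. For $l=1$, coverage gives $\alpha q_v/4\le\|h_v(s)\|^2\le q_v$, and the inner product is at most $\mathbb E_y|(\chi_s-1)(\chi_{s'}-1)|\le3$ in absolute value.

**The extraction step.** Suppose $H_{l+1}$ is known and the modules in $I\subseteq V_l$ have been found. For nonempty $A\subseteq V_{l+1}$ and $a\in X_A$, compute
$$R_I=H_{l+1}-\mathbb E_x[H_{l+1}\mid Y_I],\qquad r_I(a)=q_A^{-1/2}\,\mathbb E_x[R_I\mid x_A=a].$$
Choose $A$ and distinct $a,a'\in X_A$ to maximize $\langle r_I(a),r_I(a')\rangle$. Create a module with parent set $A$. Two inputs receive the same state when their vectors $r_I$ have cosine greater than $1/2$.

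**Lemma C.8 (One-level identification).** *Except with probability $q^{O(N)}e^{-\Lambda^2}$, the following holds for every $I\subsetneq V_l$. The residual $R_I$ is nonzero, and the extraction step returns the parents and table of a module outside $I$, up to state labels.*

*Proof.* Fix $I$, $A$ and $a$; a union bound covers all choices. Put
$$\tau=\max_{v\notin I}t_v,\qquad\psi_a=\chi_a/\sqrt{q_A},\qquad\psi'=\mathbb E_x[\psi_a\mid Y_I].$$

*Step 1: Regression removes the known modules.* Conditional expectation is self-adjoint, so $r_I(a)=H_{l+1}[\psi_a-\psi']$. For $J\subseteq I$, the operator $T_J$ integrates against a function of $Y_I$ and annihilates $\psi_a-\psi'$. Hence
$$r_I(a)=H_l\Big[\sum_{J\not\subseteq I}T_J(\psi_a-\psi')\Big].$$

The function $\psi'$ is $\sum_{J\subseteq I}T_J\psi_a$ divided by the density of $Y_I$, evaluated at $Y_I$. Since $\|\psi_a\|=1$ and $T_\emptyset\psi_a=q_A^{-1/2}\le\eta$, Lemma C.4 and (5) give $\|\psi'\|\prec\eta$. Moreover, $\psi'$ does not depend on $f_v$ for $v\notin I$. By (8) with $M=V_l\setminus I$, and by (6), its contribution to $r_I(a)$ is $O_\prec(\eta\sqrt\tau)$.

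By (8) and (5), the terms $T_J\psi_a$ with $|J|\ge2$ also contribute $O_\prec(\eta\sqrt\tau)$. So do the terms $T_v\psi_a$ with $A\not\subseteq\mathrm{Pa}(v)$, because then
$$\big\|\mathbb E_x[\psi_a\mid x_{\mathrm{Pa}(v)}]\big\|=q_{A\setminus\mathrm{Pa}(v)}^{-1/2}\le\eta.$$
Writing $M(A)=\{v\notin I:A\subseteq\mathrm{Pa}(v)\}$, we obtain
$$r_I(a)=H_l[g_a]+O_\prec(\eta\sqrt\tau),\qquad g_a=\sum_{v\in M(A)}T_v\psi_a.\tag{11}$$

*Step 2: Wrong sets have small inner products.* Suppose $A$ is not the parent set of a module outside $I$. Then $q_A\le\eta^2q_{\mathrm{Pa}(v)}$ for all $v\in M(A)$. For $a\ne a'$, apply Lemma C.6 with $\varphi_v=\psi_a\pm\psi_{a'}$ on $M(A)$ and $\varphi_v=0$ elsewhere. With Lemma C.7(A), this gives
$$\|H_l[g_a\pm g_{a'}]\|^2=2(1+O_\prec(\eta))\sum_{v\in M(A)}t_v.$$
Polarization and (11) yield $\langle r_I(a),r_I(a')\rangle\prec\eta\tau$.

*Step 3: A true parent set wins.* If $A=\mathrm{Pa}(v)$ with $v\notin I$, non-nesting gives $M(A)=\{v\}$. Thus
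$$r_I(a)=q_A^{-1/2}h_v(f_v(a))+O_\prec(\eta\sqrt\tau).\tag{12}$$
By (10), the squared length of the main term is within a factor $\Lambda^{O(1)}$ of $t_v$.

A module with $t_v=\tau$ has two distinct inputs with the same state, since $\beta_v<1$. The maximum inner product is therefore at least $\Lambda^{-O(1)}\tau$, and $R_I\neq0$. By Step 2, every maximizer has $A=\mathrm{Pa}(v)$ for some $v\notin I$. By (12), that module has $t_v\ge\Lambda^{-O(1)}\tau$. Now (10) and (12) show that the cosine is $1+O_\prec(\eta)$ for inputs with equal states, and $O_\prec(\eta)$ otherwise. ∎

Let $U$ be the space of sums $\sum_iu_i(d_i)$, including constants. Let $\mathcal V$ be the space of functions of $F(d)$, and put $W=U+\mathcal V$.

**Lemma C.9 (From laws to top states).** *For arbitrary tables, the laws determine the partition of $F^{-1}(O)$ by $F$ under alternative (a), and determine $W$ under alternative (b). If $O=X_{V_1}$, then except with probability $q^{O(N)}e^{-\Lambda^2}$, a fixed rule recovers the partition from $W$, and $U\cap\mathcal V$ contains only constants.*

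*Proof.* Under (a), $F^{-1}(O)$ is the union of the supports. Two of its traces have proportional vectors $(P(d\mid p))_p$ exactly when their top states agree.

Under (b), a rational vector $c\perp U$ is orthogonal to $\log P$ exactly when
$$\sum_y\log K(y)\sum_{d:F(d)=y}c(d)=0.$$
By rational independence, this means $c\perp\mathcal V$. The space $W^\perp$ has a rational basis, so $W$ is determined.

*Step 1: Near-orthogonality.* Take a token $i$ and a child $v$. For mean-zero $u$, the bilinear form $\mathbb E_x[u(x_i)g(Y_v)]$ is represented in orthonormal coordinates by
$$\frac{\sqrt{q_iq_v}}{q_{\mathrm{Pa}(v)}}\sum_{a\in X_{\mathrm{Pa}(v)}}e_{a_i}\big(e_{f_v(a)}-q_v^{-1}\mathbf 1\big)^\top,$$
where the $e$'s are standard basis vectors. The summands are independent and centered, with norm at most $\eta^2$. The two variance parameters are at most $\beta_v\le\eta^2$ and $q_i/q_{\mathrm{Pa}(v)}\le\eta^2$. The operator norm is therefore $O_\prec(\eta)$.

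If $g$ is a function of all of $Y$, Lemma C.4 lets us replace $Y_{-v}$ by an independent uniform vector, with error $O_\prec(\eta)\|u\|\|g\|$. Hence $\mathbb E_x[u(x_i)g(Y)]\prec\eta\|u\|\|g\|$, uniformly in $u$ and $g$.

Applying Lemma C.4 successively, a uniform configuration at any level gives the top state density $1+O_\prec(\eta)$. Let $\Pi$ be the orthogonal projection onto $U$. Uniformly over mean-zero $g$ on $X_{V_1}$, we obtain
$$\|\Pi(g\circ F)\|\prec\eta\|g\|,\qquad\|g\circ F\|=(1+O_\prec(\eta))\|g\|.$$
Thus $Qg=(1-\Pi)(g\circ F)$ maps the mean-zero functions onto $W\cap U^\perp$ and preserves norms up to a factor $1+O_\prec(\eta)$. In particular, $U\cap\mathcal V$ contains only constants.

*Step 2: Reading off the partition.* The explicit formula for $\Pi$ gives
$$Qg(d)-Qg(d')=\Big\langle g,\ \chi_{F(d)}-\chi_{F(d')}-\sum_i\big(h_i(d_i)-h_i(d'_i)\big)\Big\rangle,$$
and the second argument has mean zero. The definition of $\lambda_i$ gives $\lambda_iq_i\le N\eta^2\max_{v\in\mathrm{Ch}(i)}\lambda_vq_v$. Iterating, and using (10), we get $\|h_i(d_i)\|\prec\eta\sqrt{q_{V_1}}$. Consequently
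$$\sup_{w\in W\cap U^\perp,\ \|w\|\le1}\big(w(d)-w(d')\big)=\sqrt{2q_{V_1}}\,\big(\mathbf 1[F(d)\ne F(d')]+O_\prec(\eta)\big).$$
So $F(d)=F(d')$ exactly when the left side is below half its maximum over pairs of traces. ∎

**Proof of Theorem C.3.** All the events above depend only on the tables and $O$. They hold together with probability at least $1-\delta$.

*Part 1.* Lemma C.9 determines the inner products among the values of $H_{L+1}$, up to a common scale. Indeed, distinct accepted classes have orthogonal vectors of equal length, and rejected traces have the zero vector. This is all that the extraction step uses.

Start with $I=\emptyset$ and extract modules until $R_I=0$. By Lemma C.8, and because $R_{V_L}=0$, this recovers exactly the level $V_L$. The level map is onto by Lemma C.4, so $H_L$ is now known on all of $X_{V_L}$. Repeat at the next level.

Stop when the current $H_l$ is injective on its support. This holds for $l=1$. It fails for $l\ge2$, because (4) and Lemma C.4 give every fiber of the next level map at least $\rho/2$ elements. The depth is therefore recovered too.

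*Part 2.* If two product laws fit the observations with this hierarchy, their log-ratio lies in $U$ and is constant on each fiber of $F$. By Lemma C.9 it is constant, so the laws agree. Equation (1) then determines each $K_p$ up to scale.

*Part 3.* Call the partition under (a), or $W$ under (b), the *invariant* of a table collection. It depends only on the tables. By Lemma C.9, equal laws force equal invariants. Call a collection *good* if the procedure, with a fixed tie-breaking rule, recovers it from its invariant. Good collections with equal invariants are relabelings of each other.

There are $n_0\le q^{O(N^2)}$ possible architectures. Apply Part 1 to each with failure fraction $\delta'=\delta/(4n_0N!)$. This changes $\Lambda$ only polynomially, so enlarging $C$ suffices.

State permutations act freely on surjective table collections: working upward, a permutation fixing an onto table must be the identity. Hence the bad surjective collections on $G'$ form at most $\delta'e^{\ell(G')}\le\delta'e^{\ell(G)}$ orbits.

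Each orbit has one invariant, which it shares with at most $N!\prod_vq_v!$ good collections on $G$. There are $e^{\ell(G)}\prod_vq_v!$ collections on $G$ in total. The fraction that are bad, or share an invariant with a bad competitor, is therefore at most $\delta'+n_0N!\,\delta'\le\delta/2$. Running Parts 1 and 2 with $\delta/2$ completes the proof. ∎

## D. Proofs of the Remaining Statements

### D.1 Proof of Corollary 3.2

Here $K_p(y)=\mathbf 1[y=p]$, so Condition C.2(a) holds and Theorem C.3 recovers $F$ up to relabeling. On the training support, each descriptor coordinate is in bijection with one recovered top module. It cannot be in bijection with a second, since $O$ would then occupy at most a $1/\rho<\alpha$ fraction of a slice. Every value occurs in training, so all top labels are determined. The valid traces for $p$ are $F^{-1}(p)$, and their law is $\prod_i\mu_i$ conditioned on that set. ∎

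### D.2 Proof of Proposition 4.1

Choose the level closest to the tokens that contains a node $i$ with two children $u,v$. The graph below it is a forest, so its nodes are independent before selection. Except with probability $\delta$, Lemma C.4 makes all tables onto. The law of this level then has the form (1), with positive marginals and a map $\tilde F$ to the top.

Split a configuration as $(a,c,o)$. Here $a$ assigns $\mathrm{Pa}(v)$, $c$ assigns the other parents of modules that share a parent with $v$, and $o$ assigns the rest. With this level treated as observed, the signature condition requires
$$f_v(a)=f_v(a')\iff P(o\mid a,c)=P(o\mid a',c)\ \text{ for all }c,o.\tag{13}$$
Kong et al. condition on a predictive class of pure-parent values. All members of a class have the same conditional law, so this is the same requirement.

If the block $o$ is empty, (13) makes $f_v$ constant, which it is not. Otherwise fix $a$, $c$ and $o\ne o'$. At least $\rho q_v/2$ inputs $a'$ have $a'_i\ne a_i$. Except with probability $e^{-\rho/2}$, one of them has $f_v(a')=f_v(a)$. Choose it using $f_v$ alone.

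The table $f_u$ separates $(a,c,o)$ from $(a',c,o)$ except with probability $1/\rho$. Likewise, a table other than $f_v$ separates $(a,c,o)$ from $(a,c,o')$. Each later level merges two distinct configurations with probability at most $1/\rho$.

Except with further probability $2N/\rho$, the state $\tilde F(a,c,o)$ thus differs from both $\tilde F(a',c,o)$ and $\tilde F(a,c,o')$. Then
$$\log\frac{P(a,c,o)\,P(a',c,o')}{P(a',c,o)\,P(a,c,o')}$$
is a nontrivial integer combination of the numbers $\log K(y)$. It is nonzero, contradicting (13). The exceptional probabilities sum to at most $\delta+3N/\rho$. ∎

### D.3 Proof of Proposition 4.2

If two hierarchies have maps $F$ that differ by a bijection of top states, transporting the kernels gives identical laws. A procedure can succeed on both only if they are relabelings.

**(a)** Identify $X_v$ with a cyclic group and fix $a_0\in X_{\mathrm{Pa}(v)}$. Replace $f_v$ by
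$$f'_v(a)=f_v(a)+\mathbf 1[f_u(a)=f_u(a_0)].$$
This is a bijection on table collections, and it changes $F$ by a bijection of top states.

By Markov's inequality, except with probability $4/\rho$, at least half the inputs have $f_u(a)\ne f_u(a_0)$. Except with further probability $e^{-\rho/2}$, one of these has $f_v(a)=f_v(a_0)$. The new table separates this input from $a_0$. Exactly one module's partition has changed, so the two hierarchies are not relabelings. The success fraction is therefore at most $1/2+O(1/\rho)$.

**(b)** Choose $c>1$ with $c\theta<1$, and $h\ge1$ with $c^{h+1}\ge5$. Take four complete binary trees of height $h$. Add two top modules that pair their roots, either as $\{1,2\},\{3,4\}$ or as $\{1,3\},\{2,4\}$. Give nodes at height $j$ alphabets of size $\lceil m^{(2c)^j}\rceil$, with tokens at height zero.

Both architectures satisfy the weakened condition with $\rho=m^{1/c-\theta}/2$. For fixed $\delta$ and large $m$, this exceeds the margin required by Theorem C.3.

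There are $n=m^{4\cdot2^h}$ traces, and each top alphabet has at least $mn^2$ states. With probability $1-O(1/m)$, the top tables are injective on their reachable inputs. Couple the two architectures by using the same tables in the four trees. With probability $1-O(1/m)$, both then partition traces by the four root states, although their graphs differ. The two success fractions sum to at most $1+O(1/m)$, which rules out the conclusion of Theorem C.3(1) for $\delta=1/4$. ∎
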